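\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\xav}{x_{\rm av}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}

\title{A Short Convergence Proof for Distributed Optimization\\ with Inexact Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: In this paper, we give a short proof of both main theorems of Zhu, Zhang, and Tang on the distributed subgradient method with inexact oracles. We sum the law of cosines over the links that join each new estimate to the old estimates from which it is computed. The resulting identity contains a sum of squares that absorbs the errors caused by disagreement. Both theorems then follow from one inequality, with no transition matrices, spectral gap, or preliminary consensus analysis. The suboptimality bound is obtained without square summable step sizes, and convergence of the estimates is obtained without uniqueness of the optimal solution. An example shows that the bound is sharp.

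\section{Introduction}

Let $m$ agents communicate over a time-varying network, with agent $i$ holding a convex function $f_i\colon\R^n\to\R$. Their common task is to solve
\begin{align}\label{prob}
\min_{x\in\R^n} f(x)=\sum_{i=1}^m f_i(x).
\end{align}
The basic algorithm for this task is the distributed subgradient method of Nedi\'c and Ozdaglar \cite{NO}. Zhu, Zhang, and Tang \cite{ZZT} analyzed it when each $f_i$ is accessible only through a $(\delta,L)$-oracle in the sense of \cite{DGN}. Their first main theorem says that the problem is solved up to an error $m\delta$. Their second says that it is solved exactly if the oracle errors, weighted by the step sizes, are summable.

The proof in \cite{ZZT} establishes consensus first and optimality afterwards. It unrolls the disagreement dynamics, quotes a geometric estimate for products of weight matrices, and then studies the average of the estimates. The second theorem also calls on a convolution lemma \cite{NOP} and two results on scalar sequences \cite{AT,AIS}.

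Analyses of related methods usually make the same division. In \cite{NOP,RNV}, and recently in \cite{WYDW}, one follows the sum of the agents' squared distances to a solution. The mixing step is treated there as merely nonexpansive, so the disagreement needs its own estimate. Another route uses a pair of recursions, one for the average and one for the disagreement; see \cite{CK} and, for gradient tracking, the one-step Lyapunov analysis in \cite{Alg}. That route starts from a uniform contraction factor for the weights. Under the assumptions of \cite{ZZT}, such a factor must first be derived, as in \cite[Lemma 5]{NOOT}.

The closest ideas to ours are the exact formula for the decrease of variance under averaging \cite[Lemma 1]{NOOT}, and the use of such a decrease to absorb disagreement terms in an optimization proof. We credit the latter to Srivastava and Nedi\'c \cite{SN}, who studied a stochastic method. That decrease compares estimates held at the same time, and the gradient step is handled separately. This suggests a question: {\it Can one identity account for the whole update and give consensus and optimality together?}

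It can, if each \emph{new} estimate is compared with the \emph{old} estimates of its neighbors. Our contribution has two parts.
\begin{itemize}
\item We derive both main theorems of \cite{ZZT} from a single inequality, Lemma \ref{lem:key}. The whole network analysis is one application of the Cauchy--Schwarz inequality along a path. The two proofs use no recursion for the average, no recursion for the disagreement, and none of the results cited above.
\item The argument gives somewhat more at no extra cost. Square summability is dropped from the first theorem, and uniqueness of the solution is dropped from the second. It also applies to graphs that are only jointly connected.
\end{itemize}
The individual tools are classical. Our identity is a weighted form of the three-point identity of proximal methods \cite{CT}. The path estimate is the usual one behind Poincar\'e inequalities on graphs \cite{DS,NOOT}. The passage to the limit is the standard quasi-Fej\'er argument, as in \cite{AIS}. What we offer is the way they are combined.

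Section \ref{sec:pre} fixes notation and recalls the oracle. Section \ref{sec:rule} states the algorithm and the assumptions. The proofs are in Section \ref{sec:conv}, followed by an example in Section \ref{sec:ex} and closing comments in Section \ref{sec:con}.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}

Vectors are columns and $\|\cdot\|$ is the Euclidean norm. The indices $i$ and $j$ run over $1,\dots,m$. We call a matrix doubly stochastic if its entries are nonnegative and every row and every column sums to one. The diameter of a finite family of points is the largest distance between two of them.

\subsection{Convex function and inexact oracle}

Let $\delta\ge0$ and $L>0$. Following \cite{DGN}, a $(\delta,L)$-oracle for $h\colon\R^n\to\R$ answers a query at $x$ with a pair $(\varphi,g)\in\R\times\R^n$ such that
\begin{align*}
0\le h(y)-\varphi-g^\top(y-x)\le\frac L2\|y-x\|^2+\delta\qquad\text{for all }y\in\R^n.
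\end{align*}
Subtracting the lower bound at $z$ from the upper bound at $y$ gives
\begin{align}\label{eq:oracle}
g^\top(y-z)\ge h(y)-h(z)-\frac L2\|y-x\|^2-\delta\qquad\text{for all }y,z\in\R^n.
\end{align}
A real-valued convex function on $\R^n$ is continuous. Continuity and \eqref{eq:oracle} are the only properties of the local objectives that we use.

\section{Distributed Rule with Inexact Oracle}\label{sec:rule}

As in \cite{ZZT}, problem \eqref{prob} is assumed to have a nonempty solution set $\mathcal X^*$, and $f^*$ denotes its optimal value. At time $k=1,2,\dots$, agent $i$ queries its oracle at its estimate $x_i(k)\in\R^n$, receives a vector $g_i(k)$, and sets
\begin{align}\label{alg}
x_i(k+1)=\sum_{j}w_{ij}(k)x_j(k)-\alpha_k g_i(k),
\end{align}
where $\alpha_k>0$. The initial estimates are arbitrary. Communication at time $k$ is described by an undirected graph $\mathcal G_k$ on $\{1,\dots,m\}$.

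\begin{ass}\label{ass:oracle}
Each $f_i$ is continuous, and the oracle called at time $k$ is a $(\delta_k,L)$-oracle for $f_i$.
\end{ass}

\begin{ass}\label{ass:bound}
For some $C>0$, we have $\|g_i(k)\|\le C$ for all $i$ and $k$.
\end{ass}

\begin{ass}\label{ass:graph}
All the graphs $\mathcal G_k$ are connected.
\end{ass}

\begin{ass}\label{ass:weight}
All the matrices $[w_{ij}(k)]$ are doubly stochastic. For some $\eta>0$, we have $w_{ij}(k)\ge\eta$ whenever $i=j$ or $i$ and $j$ are adjacent in $\mathcal G_k$.
\end{ass}

These are the hypotheses of \cite{ZZT}, with its two oracle models merged into Assumption \ref{ass:oracle}. The first model is the case $\delta_k\equiv\delta$. The second uses $(\delta_k,L_k)$-oracles with $L_k\le L$, and these are also $(\delta_k,L)$-oracles.

\section{Convergence Analysis}\label{sec:conv}

For $z\in\R^n$, define
\begin{align*}
V_k(z)=\sum_i\|x_i(k)-z\|^2,\qquad \xav(k)=\frac1m\sum_i x_i(k).
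\end{align*}
Let $d_k$ be the diameter of the $2m$ old and new estimates
\begin{align*}
x_1(k),\dots,x_m(k),\quad x_1(k+1),\dots,x_m(k+1).
\end{align*}
By the triangle inequality, $\xav(k)$ is within distance $d_k$ of each of them. Put $\gamma=\eta/(6m)$ and $B=m^2C^2/\gamma$.

\begin{lemma}\label{lem:key}
Let Assumptions \ref{ass:oracle}--\ref{ass:weight} hold. If $mL\alpha_k\le\gamma$, then for every $z\in\R^n$,
\begin{align}\label{eq:key}
V_k(z)-V_{k+1}(z)\ge\gamma d_k^2+2\alpha_k\big[f(\xav(k))-f(z)-m\delta_k\big]-B\alpha_k^2.
\end{align}
\end{lemma}

\pb
We omit the index $k$ and write $x_i^+=x_i(k+1)$. Multiply the law of cosines
\begin{align*}
\|x_j-z\|^2-\|x_i^+-z\|^2=\|x_j-x_i^+\|^2+2(x_j-x_i^+)^\top(x_i^+-z)
\end{align*}
by $w_{ij}$ and sum over $i$ and $j$. The weights are doubly stochastic, and \eqref{alg} says that $\sum_j w_{ij}(x_j-x_i^+)=\alpha g_i$. Hence
\begin{align}\label{eq:id}
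V_k(z)-V_{k+1}(z)=\underbrace{\sum_{i,j}w_{ij}\|x_j-x_i^+\|^2}_{E}+2\alpha\sum_i g_i^\top(x_i^+-z).
\end{align}

To bound $E$, regard the $2m$ estimates as distinct vertices, and link $x_i^+$ to $x_j$ when $w_{ij}\ge\eta$. This graph is connected, because $\mathcal G_k$ is connected and $x_i^+$ is linked to $x_i$ and to $x_j$ for every neighbor $j$ of $i$. Take two estimates at distance $d$ and join them by a simple path. It has fewer than $2m$ links, and their squared lengths add up to at most $E/\eta$. The triangle and Cauchy--Schwarz inequalities give $d^2\le 2mE/\eta$, that is,
\begin{align}\label{eq:path}
E\ge3\gamma d^2.
\end{align}

To bound the last sum in \eqref{eq:id}, use Assumption \ref{ass:bound} and then \eqref{eq:oracle} with $x=x_i$ and $y=\xav$:
\begin{align}\label{eq:lin}
g_i^\top(x_i^+-z)\ge g_i^\top(\xav-z)-Cd\ge f_i(\xav)-f_i(z)-\delta-\frac L2d^2-Cd.
\end{align}
Inserting \eqref{eq:path} and \eqref{eq:lin} into \eqref{eq:id}, we get
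\begin{align*}
V_k(z)-V_{k+1}(z)\ge3\gamma d^2+2\alpha\big[f(\xav)-f(z)-m\delta\big]-mL\alpha d^2-2mC\alpha d.
\end{align*}
Since $mL\alpha d^2\le\gamma d^2$ and $2mC\alpha d\le\gamma d^2+B\alpha^2$, this yields \eqref{eq:key}.
\pe

\medskip
In both theorems below $\alpha_k\to0$, so \eqref{eq:key} holds for all large $k$. We begin with the suboptimality bound.

\begin{theorem}\label{thm:inexact}
Let Assumptions \ref{ass:oracle}--\ref{ass:weight} hold with $\delta=\limsup_{k\to\infty}\delta_k<\infty$. If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then
\begin{align*}
\liminf_{k\to\infty}f(\xav(k))\le f^*+m\delta.
\end{align*}
\end{theorem}

\pb
Otherwise there is $b>0$ such that $f(\xav(k))-f^*-m\delta_k\ge b$ for all large $k$. Fix $z\in\mathcal X^*$. Since eventually $B\alpha_k\le b$, inequality \eqref{eq:key} gives $V_k(z)-V_{k+1}(z)\ge b\alpha_k$ for all large $k$. This is impossible, as $V_k(z)\ge0$ and $\sum_k\alpha_k=\infty$.
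\pe

\begin{remark}
The first main theorem of Zhu, Zhang, and Tang \cite[Theorem 2]{ZZT} is the special case in which $\delta_k\equiv\delta$ and $\sum_k\alpha_k^2<\infty$.
\end{remark}

\begin{remark}
We did not need the consensus statement \cite[Lemma 1]{ZZT}, but it too follows from \eqref{eq:key}. Let $\alpha_k\to0$ and let $\{\delta_k\}$ be bounded. Put $e_k=V_k(\xav(k))=\min_zV_k(z)$, so that $e_k\le md_k^2$. Taking $z=\xav(k)$ in \eqref{eq:key} gives $e_{k+1}\le(1-\gamma/m)e_k+o(1)$. For any $\theta>0$ we therefore have $e_{k+1}-\theta\le(1-\gamma/m)(e_k-\theta)$ for all large $k$. Since $0<\gamma/m<1$, it follows that $\limsup_k e_k\le\theta$, and so $e_k\to0$.
\end{remark}

We turn to exact convergence.

\begin{theorem}\label{thm:exact}
Let Assumptions \ref{ass:oracle}--\ref{ass:weight} hold, and let
\begin{align*}
\sum_{k=1}^\infty\alpha_k=\infty,\qquad\sum_{k=1}^\infty\alpha_k^2<\infty,\qquad\sum_{k=1}^\infty\alpha_k\delta_k<\infty.
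\end{align*}
Then there is a point $\hat x\in\mathcal X^*$ such that $x_i(k)\to\hat x$ for every $i$.
\end{theorem}

\pb
The numbers $\e_k=2m\alpha_k\delta_k+B\alpha_k^2$ are summable. Let $z\in\mathcal X^*$. By \eqref{eq:key}, for all large $k$ the nonnegative sequence $V_k(z)+\sum_{t\ge k}\e_t$ decreases at step $k$ by at least
\begin{align*}
\gamma d_k^2+2\alpha_k\big[f(\xav(k))-f^*\big]\ge0.
\end{align*}
So $V_k(z)$ converges for every $z\in\mathcal X^*$, and these decrements are summable. In particular, the estimates are bounded, $d_k\to0$, and $\liminf_k f(\xav(k))=f^*$ because $\sum_k\alpha_k=\infty$.

Choose a subsequence along which $f(\xav(k))\to f^*$ and $\xav(k)$ converges, say to $\hat x$. By continuity, $\hat x\in\mathcal X^*$. Along this subsequence,
\begin{align*}
V_k(\hat x)\le m\big(d_k+\|\xav(k)-\hat x\|\big)^2\to0.
\end{align*}
The whole sequence $V_k(\hat x)$ converges, so its limit is zero.
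\pe

\begin{remark}
This contains all three assertions of the second main theorem \cite[Theorem 5]{ZZT}, under the same hypotheses:
\begin{itemize}
\item[a)] for each $x^*\in\mathcal X^*$, the sequence $\|\xav(k)-x^*\|$ has a limit, namely $\|\hat x-x^*\|$;
\item[b)] $\{\xav(k)\}$ has a cluster point in $\mathcal X^*$, namely $\hat x$;
\item[c)] if $\mathcal X^*=\{x^*\}$, then every $x_i(k)$ tends to $x^*$.
\end{itemize}
\end{remark}

\begin{remark}
Because the links in \eqref{eq:id} join consecutive times, Assumption \ref{ass:graph} can be weakened. Split time into blocks $\{k,\dots,k+T-1\}$ of a fixed length $T$, and suppose only that the union of the graphs in each block is connected. Sum \eqref{eq:id} over a block, and let $d$ be the diameter of the $m(T+1)$ estimates $x_i(t)$ with $k\le t\le k+T$. The links connect all of these estimates, so \eqref{eq:path} holds for the summed $E$ with $\gamma=\eta/(3m(T+1))$. Inequality \eqref{eq:lin} holds at every step of the block with this $d$ and the one point $\xav(k)$. We obtain \eqref{eq:key}, again with $B=m^2C^2/\gamma$, in which $V_{k+1}$, $d_k$, $\alpha_k$, and $\delta_k$ are replaced by
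\begin{align*}
V_{k+T},\qquad d,\qquad a=\sum_{t=k}^{k+T-1}\alpha_t,\qquad\frac1a\sum_{t=k}^{k+T-1}\alpha_t\delta_t.
\end{align*}
Since $a^2\le T\sum_t\alpha_t^2$, these block step sizes and accuracies inherit the hypotheses of each theorem. Both proofs then apply along the initial times of the blocks. In Theorem \ref{thm:exact}, the fact that $d\to0$ extends the convergence to all times.
\end{remark}

\section{Example}\label{sec:ex}

We show that the term $m\delta$ in Theorem \ref{thm:inexact} cannot be lowered for any given $m$, $\delta>0$, and $L>0$. Take $n=1$ and $f_i(x)=c|x|$, where $c>0$ and $2c^2/L\le\delta$. Put $p=\delta/c-c/(2L)$, which is positive.

At a point $x\ne p$, let the oracle return the exact value and an exact subgradient. This answer is admissible, because the linearization error is nonnegative and at most
\begin{align*}
2c|y-x|\le\frac L2(y-x)^2+\frac{2c^2}{L}\le\frac L2(y-x)^2+\delta.
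\end{align*}
At $p$, let it return $(0,0)$. This is also admissible, because
\begin{align*}
0\le c|y|\le cp+c|y-p|\le cp+\frac{c^2}{2L}+\frac L2(y-p)^2=\frac L2(y-p)^2+\delta.
\end{align*}
If all agents start at $p$, they stay there, whatever the weights and step sizes. Thus $f(\xav(k))-f^*=m\delta-mc^2/(2L)$ for every $k$, and this is arbitrarily close to $m\delta$ when $c$ is small.

\section{Conclusion}\label{sec:con}

Both convergence theorems of \cite{ZZT} follow from the identity \eqref{eq:id}. Its sum of squares controls the diameter of the old and new estimates, and that diameter bounds every error made in passing from the local oracles to the global objective. The suboptimality bound therefore needs no consensus result, and in the exact case consensus and optimality come from the same telescoping sum. The argument relies on double stochasticity, and we have not tried to optimize the constant $B$.

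\end{document}
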